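\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Approximating Large Frequency Moments with Optimal Dependence on the Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of at most $m$ numbers from $\{1,\dots,n\}$, in which $i$ occurs $f_i$ times, has $k$-th \emph{frequency moment} $F_k=\sum_i f_i^k$. For every fixed real $k>2$ we determine the memory needed to compute a $(1\pm\epsilon)$-approximation of $F_k$ in one pass with error probability $\delta$. It is
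$$
\Theta\left(\min\left\{\frac{n^{1-2/k}\log(1/\delta)}{\epsilon^2},\ \left(\frac{n^{k-2}\log(1/\delta)}{\epsilon^k}\right)^{1/(k-1)}\right\}\right)
$$
bits, provided that $\log(1/\delta)\le\epsilon^kn/\log^Cm$ for a constant $C=C(k)$. Outside this range, exact counting is optimal up to a polylogarithmic factor. Thus independent repetition is the best way to reduce the error until $\log(1/\delta)$ reaches $\epsilon n^{1/k}$, and beyond this point the cost grows only as the $(k-1)$-th root of $\log(1/\delta)$. In the second regime we improve both the known upper bounds and the known lower bounds by polynomial factors.
\end{abstract}

\section{Introduction}

Let $D=p_1,p_2,\dots$ be an insertion-only stream of at most $m$ elements of $[n]=\{1,\dots,n\}$. Its frequencies and frequency moments are
\begin{equation}
f_i=|\{\tau:p_\tau=i\}|,\qquad F_k=\sum_{i=1}^nf_i^k.
\end{equation}
An algorithm \emph{$(\epsilon,\delta)$-approximates} $F_k$ if, on every such stream, its output lies in $(1\pm\epsilon)F_k$ with probability at least $1-\delta$. We write $L=\ln(1/\delta)$.

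The problem goes back to Alon, Matias and Szegedy \cite{ams}. For $k>2$ and constant $\epsilon,\delta$, Chakrabarti, Khot and Sun \cite{cks} showed that one pass requires $\Omega(n^{1-2/k})$ bits, and Indyk and Woodruff \cite{iw} came within a polylogarithmic factor of this bound. The pick-and-drop sampling of Braverman and Ostrovsky \cite{bo} uses $O(n^{1-2/k}\log n\log^{(c)}n)$ bits for $k\ge3$. Braverman, Katzman, Seidell and Vorsanger \cite{bksv} reached $O(n^{1-2/k})$ bits for $k>3$. For small $\epsilon$, Woodruff and Zhou \cite{wz} sharpened a lower bound of Ganguly \cite{g} to $\Omega(\epsilon^{-2}n^{1-2/k})$.

Less is known about the dependence on $\delta$. The median of independent runs multiplies the space by $O(L)$. Ganguly and Woodruff \cite{gw} gave a linear sketch of dimension $O(n^{1-2/k}(\epsilon^{-2}L+\epsilon^{-4/k}L^{2/k}\log n))$, which is also linear in $L$. For constant $\epsilon$, Kamath, Price and Woodruff \cite{kpw} proved the lower bound $\Omega(\min\{n^{1-2/k}L,\,n^{1-1/k}\})$. For $k>3$ and $L\le n^{1/k}$ it matches repetition of \cite{bksv}. For larger $L$ the lower bound stops growing, while the upper bounds become trivial at $L=n^{2/k}$. We show that neither side is tight there.

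\begin{theorem}\label{main}
For every real $k>2$ there is a constant $C$ with the following property. Let $m\ge3n$, $0<\epsilon\le1/2$, $0<\delta\le1/3$ and $L\le\epsilon^kn/\log^Cm$. Then the one-pass space complexity of $(\epsilon,\delta)$-approximating $F_k$ is $\Theta(\Psi)$ bits, where
\begin{equation}\label{psi}
\Psi=\min\left\{\frac{n^{1-2/k}L}{\epsilon^2},\ \left(\frac{n^{k-2}L}{\epsilon^k}\right)^{1/(k-1)}\right\}.
\end{equation}
\end{theorem}

For instance, let $k=3$, let $\epsilon$ be constant and let $L=n^{2/3}$. The earlier results give a lower bound of $\Omega(n^{2/3})$ and no sublinear algorithm. The answer is $\Theta(n^{5/6})$. More generally, for constant $\epsilon$ and every $k>2$, sublinear space suffices for error probability $2^{-n/\mathrm{polylog}\,m}$. The second term of (\ref{psi}) is our main contribution. We also prove the first term in full, for all $k>2$, since the proof of the second depends on it.

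The algorithm is explicit and does not know the length of the stream. Its memory bound holds in the worst case and includes all stored random bits. We make no claim about running time. The lower bound allows free randomness and holds for all $L\le\epsilon^kn$. By monotonicity in $\epsilon$ and $\delta$, it follows that $n/\mathrm{polylog}\,m$ bits are needed whenever the condition on $L$ in Theorem \ref{main} fails. We do not determine the logarithmic factors in that range. For constant $\epsilon$ the lower bound extends to any constant number of passes.

\subsection*{Overview of Main Ideas}

Suppose that both $F_1$ and $F_k$ are about $n$. The algorithm of Misra and Gries \cite{mg} with $n/t$ counters finds every frequency to within $t$ and never errs. This settles the elements of frequency above $h=t/\epsilon$. The remaining error is spread over many elements, and with constant probability it can be measured on a random part of the universe of size $h^k$. A measurement is an instance of the original problem on this small universe, so it should cost $\epsilon^{-2}h^{k-2}$ bits. Only the measurement has to be repeated $L$ times. The total is about
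$$
n/t+L\epsilon^{-2}(t/\epsilon)^{k-2},
$$
and the best $t$ gives the second term of (\ref{psi}).

To obtain a tight bound we must spend a constant number of bits per counter in both parts. In Section \ref{sec:sieve} we pass the stream through a chain of filters that store no names. Each filter shortens the stream by a factor of four and removes few occurrences of any one element. Serial filters of this kind, and the exact counting of held elements, are due to Estan and Varghese \cite{ev}. As in the shelf structure of \cite{gw}, we tolerate a few badly estimated elements at each scale.

In Section \ref{sec:pick} we give a form of pick-and-drop sampling \cite{bo} that estimates each frequency with small mean square error. From \cite{bksv} we take sampling by hashing, signatures that grow with the age of a sample, and the separate treatment of bursts of different sizes. Here, samples whose counts have the same order of magnitude share one table, and the analysis works for all $k>2$. Section \ref{sec:alg} combines the two tools by the recursive sketching of \cite{rec}. A related telescoping estimator appears in \cite{wxz}.

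The lower bound, in Section \ref{sec:lower}, plants elements in about half of the rows of a random matrix, as in \cite{kpw}. It then appends many copies of them, as in \cite{g,wz}. Swartworth, Woodruff and Zhou \cite{swz} combine these two devices for $F_2$, with one planted element. One element in $r$ rows gives no further hardness once $\delta<2^{-r}$. We therefore plant many, as \cite{gw} do against linear sketches, and bound the information about them by exposing one at a time.

\section{Sieving the Stream}\label{sec:sieve}

We first fix the conventions for Sections \ref{sec:sieve}--\ref{sec:alg}. Put
$$
\ell=\log_2m,\qquad\gamma=\min\{1/2,(k-2)/4\},\qquad q=2+2\gamma,
$$
so that $2<q<k$ and $q\le3$. Constants depend only on $k$, and we may assume that $\ell$ is large. Powers of two may have negative exponents. All parameters lie between $m^{-O(1)}$ and $m^{O(1)}$. Thus a $d$-wise independent hash function, whose range size is a power of two, takes $O(d\ell)$ bits. Distinct hash functions are independent.

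\begin{definition}
An algorithm is \emph{one-sided} if it makes one pass and its final memory defines estimates $0\le\tilde f_i\le f_i$, for every stream and all random choices. We write $\Delta_i=f_i-\tilde f_i$. A stream is \emph{$(N,u)$-bounded} if $F_1\le Nu$ and $F_q\le Nu^q$.
\end{definition}

By H\"older's inequality, an $(N,u)$-bounded stream has $F_2\le Nu^2$. Our memory bounds hold on all streams, bounded or not. One-sided algorithms that run in parallel are combined by taking the largest estimate of each frequency.

Let $\kappa$ be a power of two. To \emph{rescale} $D$ by $\kappa$ is to replace each position by $\kappa$ copies if $\kappa\ge1$, and to keep each position independently with probability $\kappa$ otherwise. Our algorithms read a rescaled stream and decide which elements to \emph{hold}. For a held element we store its name and count its occurrences in the original stream, starting with the occurrence being processed. This count is $\tilde f_i$. If $i$ is not held then $\tilde f_i=0$.

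\begin{fact}\label{rescale}
Let $f_i>y>0$, where $\kappa y/2$ is an integer. Except with probability $e^{-\kappa y/8}$, the first $\lceil y\rceil$ occurrences of $i$ produce at least $\kappa y/2$ copies. These events are independent for different $i$. If the event occurs and $i$ is held from its $(\kappa y/2)$-th copy to the end, then $\Delta_i\le y$.
\end{fact}
\begin{proof}
The first claim is the Chernoff bound, and different elements use different coins. For the last claim, at most $\lceil y\rceil-1$ occurrences are not counted.
\end{proof}

\begin{theorem}\label{sieve}
Let $u$ be a power of two, let $x\ge2\ell^2$ and let $d$ be a positive integer. There is a one-sided algorithm with $O(N/x+d\ell^4)$ bits such that on every $(N,u)$-bounded stream, except with probability $m^{O(1)}e^{-d}$,
\begin{equation}\label{sievebound}
\sum_{i:\,\Delta_i>xu}\Delta_i^k=O(dx^{k-1}u^k).
\end{equation}
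\end{theorem}
\begin{proof}
Round $x$ down to a power of two. For $b=0,\dots,\lceil\log_2d\rceil$ apply Lemma \ref{onescale} below, with $2^bx$ in place of $x$ and $g=2^{\lceil k\rceil b}$. The memory is
$$
\sum_bO\big((b+1)(2^{-b}N/x+d\ell^2)\big)=O(N/x+d\ell^4).
$$
If all runs succeed, then fewer than $16d\,2^{-(k+1)b}/x$ elements have $\Delta_i>2^bxu$. For the last $b$ there is no such element. Hence the sum in (\ref{sievebound}) is at most
$$
\sum_b\frac{16d}{2^{(k+1)b}x}(2^{b+1}xu)^k=O(dx^{k-1}u^k).
$$
\end{proof}

\begin{lemma}\label{onescale}
Let $x\ge\ell^2$, $g\ge1$ and $u$ be powers of two. There is a one-sided algorithm with $O((N/x+d\ell^2)\log(2g))$ bits such that on every $(N,u)$-bounded stream, except with probability $m^{O(1)}e^{-d}$, fewer than $16d/(gx)$ elements have $\Delta_i>xu$.
\end{lemma}

The rest of this section proves the lemma. Given a positive integer $\lambda$, call a position of a stream \emph{early} if it is one of the first $\lambda$ occurrences of its element, and \emph{late} otherwise.

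\subsection{Late positions}

\begin{fact}\label{late}
Rescale an $(N,u)$-bounded stream by $g/u$. The result has length at most $4gN$, except with probability $e^{-2gN}$. For fixed $\lambda$, except with probability $e^{-d}$, every subsequence of the result has at most $12g^2N/\lambda+d$ late positions.
\end{fact}
\begin{proof}
The new frequencies $f'_i$ are independent. Their means $\mu_i$ satisfy $\sum\mu_i\le gN$ and $\sum\mu_i^2\le g^2N$. Each $f'_i$ is a sum of independent indicators, so $E(e^{f'_i})\le e^{2\mu_i}$. Markov's inequality gives the first claim.

Any subsequence has at most $X=\sum_i(f'_i-\lambda)_+$ late positions. If $\mu_i\le\lambda/4$ then
$$
E(e^{(f'_i-\lambda)_+})\le1+e^{-\lambda}(e^{2\mu_i}-1)\le1+2\mu_ie^{-\lambda/2}\le e^{4\mu_i/\lambda}.
$$
Otherwise the same expectation is at most $e^{2\mu_i}\le e^{8\mu_i^2/\lambda}$. Thus $E(e^X)\le e^{12g^2N/\lambda}$, and we apply Markov's inequality again.
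\end{proof}

\subsection{Early positions}

Let $B\ge2^{15}d$ be a power of two. A \emph{$(B,\lambda)$-filter} has $B$ counters and a $2d$-wise independent function $h:[n]\to[B]$. It cuts its input into rows of $W=B\lambda/256$ positions and resets the counters at the start of each row. When $i$ arrives and counter $h(i)$ is below $2\lambda$, the filter increments the counter and drops the position. Otherwise it passes the position to its output. Whatever $h$ is, the filter drops at most $2\lambda$ occurrences of any element in one row.

\begin{lemma}\label{early}
Fix an input and one of its rows. Except with probability $2e^{-d}$, the filter passes at most $W/11$ early positions of this row.
\end{lemma}
\begin{proof}
Let $\lambda v_i$ be the minimum of $\lambda$ and the frequency of $i$ in the row. Then $v_i\le1$ and $\sum v_i\le B/256$. If an early occurrence of $i$ passes, then other elements have added at least $\lambda$ to counter $h(i)$. Hence one of
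$$
Y_i=\sum_{j<i}v_j\one_{h(j)=h(i)},\qquad Y'_i=\sum_{j>i}v_j\one_{h(j)=h(i)}
$$
is at least $1/2$. Put $X_i=v_i\one_{Y_i\ge1/2}$ and $X'_i=v_i\one_{Y'_i\ge1/2}$. At most $\lambda\sum_i(X_i+X'_i)$ early positions pass.

Let $J\subseteq[n]$ with $|J|\le d$. Use $X_i\le2v_iY_i$ and expand $\prod_{i\in J}Y_i$. Each term chooses some $j(i)<i$ for every $i\in J$. The edges $\{i,j(i)\}$ form a forest on at most $2d$ vertices. So $h$ agrees on the ends of all these edges with probability $B^{-|J|}$, and
$$
E\Big(\prod_{i\in J}X_i\Big)\le\prod_{i\in J}\frac{v_i}{128}.
$$
Put $\mu=\sum v_i/128\le B/2^{15}$. We finish by a moment argument, as in \cite{sss}. Expand $(\sum X_i)^d$ and bound each monomial by the product over its distinct indices. Each successive index is either new, with total weight at most $\mu$, or one of at most $d$ earlier indices. Therefore
$$
E\Big(\big(\textstyle\sum_iX_i\big)^d\Big)\le(\mu+d)^d\le(B/2^{14})^d.
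$$
Thus $\sum X_i\le eB/2^{14}$ except with probability $e^{-d}$, and the same is true of $\sum X'_i$. Finally, $2\lambda eB/2^{14}=eW/32\le W/11$.
\end{proof}

\subsection{The chain of filters}

We use the following theorem of Misra and Gries \cite{mg}. On a stream of length at most $M$, a deterministic algorithm with $s$ names and counters maintains, at all times, estimates between $f_i-M/s$ and $f_i$, where $f_i$ is the current frequency.

\begin{proof}[Proof of Lemma \ref{onescale}]
Increase $N$ to the least power of two that is at least $\max\{N,xd\ell^2\}$. Let $R=\lceil\log_4\ell\rceil$ and
$$
M_a=4gN4^{-a},\qquad\lambda_a=32g4^a,\qquad B_a=2^{15-a}N/x.
$$
Rescale the stream by $g/u$ and send it through the $(B_a,\lambda_a)$-filters, $a=0,\dots,R-1$, in this order. Stage $R$ is the Misra--Gries algorithm with $s=8M_R/(gx)$. For each $a\le R$, stage $a$ ignores its input after the first $M_a$ positions. Once the estimate of an element in stage $R$ reaches $gx/8$, we hold that element forever. At most $s$ elements are held.

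The filters use $\sum_aO(B_a\log\lambda_a)=O((N/x)\log(2g))$ bits for counters and $O(Rd\ell)$ bits for hash functions. Stage $R$ and the held elements use $O(s\ell)=O(N/x)$ bits. This proves the memory bound.

For $a<R$ we have $B_a\ge2^{15}d$ and $d\le M_a/16$. Filter $a$ has at most $256M_a/(B_a\lambda_a)=2^{-10}x8^{-a}$ rows, and this number is a positive integer. The input of a filter is independent of its hash function. Hence, except with probability $m^{O(1)}e^{-d}$, the conclusions of Fact \ref{late} and Lemma \ref{early} hold for all filters and rows. Then stage $0$ receives at most $M_0$ positions, and filter $a$ passes at most
$$
\frac{M_a}{11}+\frac{12g^2N}{\lambda_a}+d\le\Big(\frac1{11}+\frac3{32}+\frac1{16}\Big)M_a\le M_{a+1}
$$
positions. So no input is ignored. Any one element loses at most
$$
\sum_a2\lambda_a\cdot2^{-10}x8^{-a}\le gx/8
$$
copies in the filters, and at most $M_R/s=gx/8$ in stage $R$. It is therefore held from its $(gx/2)$-th copy on.

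Apply Fact \ref{rescale} with $y=xu$. An element can have $\Delta_i>xu$ only if the event of that fact fails for it. With $z=\lceil16d/(gx)\rceil$, the probability of $z$ or more such failures is at most $(ne^{-gx/8})^z\le e^{-zgx/16}\le e^{-d}$.
\end{proof}

\section{Pick-and-Drop Sampling with Short Records}\label{sec:pick}

Let $x=2^R$ satisfy $x^\gamma\ge\ell$, and let $N\ge x^2$. Let $K$ be a sufficiently large constant power of two. Put
$$
w=N/x,\qquad B=N/x^2,\qquad\rho=1/(16x).
$$
Note that $\rho w\le B$. For $0\le b\le R$, divide $(0,N]$ into half-open intervals of length $w32^{-b}$, called \emph{cells of order $b$}. The cells form a $32$-ary forest, whose roots are called \emph{rows}. For a cell $J$, let $W_a(J)$ be the union of the row of $J$ and the next $K4^a-1$ rows. Each element is \emph{eligible} for each cell of order $b$ with probability $\rho2^b$. These events are $3$-wise independent and are given by one hash function.

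For $0\le a\le R$ let $B_a$ be the least power of two that is at least $\max\{1,KB2^{-\gamma a}\}$. Choose pairwise independent functions
$$
g_a,h_a:[n]\to[B_a],\qquad\sigma_a:[n]\to[\Sigma_a],\quad\text{where }\Sigma_a=8K^22^{14a}.
$$
Level $a$ has $B_a$ counters and a table with $B_a$ slots. For $a<R$, a slot is empty or contains a \emph{record} $(J,\sigma,c)$. Here $J$ is a cell of order at most $a$, $\sigma\in[\Sigma_a]$ and $c\le2^a$. The slots of table $R$ contain the held elements. Algorithm \ref{alg:pick} describes the processing of one position. Positions beyond $N$ are ignored.

\begin{algorithm}[ht]
\caption{Processing position $\tau$, where $i=p_\tau$}\label{alg:pick}
\begin{enumerate}
\item For every $a$, reset the counters of level $a$ if a new cell of order $a$ has begun. For $a<R$, erase every record $(J,\sigma,c)$ of table $a$ with $\tau\notin W_a(J)$.
\item (Hit) For every $a<R$, if slot $h_a(i)$ of table $a$ contains $(J,\sigma_a(i),c)$ and $i$ is eligible for $J$, increment $c$. If $c$ becomes $2^a$, erase the record and issue the \emph{request} $(a+1,J)$.
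\item (Pick) For every $a\le R$, let $J$ be the cell of order $a$ containing $\tau$. If $i$ is eligible for $J$ and counter $g_a(i)$ of level $a$ is below $2^a$, increment it. If it becomes $2^a$, issue the request $(a,J)$.
\item (Drop) For every level $a$ that has a request, serve one request $(a,J)$, preferring that of step 3. Overwrite slot $h_a(i)$ of table $a$ with $(J,\sigma_a(i),0)$ if $a<R$, and with $i$ if $a=R$. In the latter case nothing changes if $i$ is already held.
\end{enumerate}
\end{algorithm}

The cell of a record in table $a$ lies in one of the last $K4^a$ rows. So the record takes $O(a+1)$ bits. Table $R$ takes $O(B_R\ell)=O(B+\ell)$ bits, since $x^\gamma\ge\ell$. With the hash functions, the memory is $O(N/x^2+\ell^2)$ bits.

\begin{theorem}\label{pick}
If $F_q\le N$ and $f_i\ge2x$, then with probability at least $2^{-13}$ the element $i$ is held from its $2x$-th occurrence to the end of the stream.
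\end{theorem}

We take $i=1$ and prepare some notation for the proof. Note that $F_1\le F_q\le N$. Let $o_1<o_2<\cdots$ be the positions of $1$. A cell of order $b$ has \emph{weight} $2^b$. It is \emph{$y$-rich} if it contains at least $2^b$ of $o_1,\dots,o_y$. Let $Q$ be the set of $x$-rich cells with no $x$-rich proper descendant. For $I\in Q$ of order $b=b(I)$, let $o_\nu$ be the $2^b$-th occurrence of $1$ in $I$, and put
\begin{equation}\label{times}
\tau_a=\tau_a(I)=o_{\nu+2^a-2^b}\quad(b\le a\le R),\qquad\tau_{R+1}=N.
\end{equation}
Since $\nu\le x$, we have $\tau_R\le o_{2x}$. Let $E_I$ be the event that $1$ is eligible for $I$.

Suppose that two distinct elements are both eligible for a cell $J$ of order $c$. They have a \emph{counter clash} on $J$ if both occur in $J$ and they agree under $g_c$. For $c\le a<R$, they have an \emph{$a$-clash} on $J$ if both occur in $W_a(J)$ and they agree under both $h_a$ and $\sigma_a$. Fix $I\in Q$. A clash is \emph{foreign} unless it is on $I$ and involves the element $1$.

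\begin{definition}
Let $J$ be the cell of order $a$ containing the position $\tau$.
\begin{itemize}
\item $\tau$ is an \emph{$a$-pick} if it is the $2^a$-th occurrence of $p_\tau$ in $J$ and $p_\tau$ is eligible for $J$.
\item $\tau$ is \emph{$a$-dirty} if $p_\tau$ has a foreign counter clash on $J$, or a foreign $(a-1)$-clash on some cell $J'$ with $\tau\in W_{a-1}(J')$.
\item $\tau$ is an \emph{$a$-source} if it is an $a$-pick or is $a$-dirty.
\item $\tau$ is \emph{$a$-active} if, for some $c\le a$, the occurrence of $p_\tau$ that comes $2^a-2^c$ occurrences before $\tau$ exists and is a $c$-source.
\end{itemize}
\end{definition}

\begin{fact}\label{trace}
Suppose that all clashes are foreign. If a request of level $a$ is issued at $\tau$, then $\tau$ is $a$-active. If it is issued in step 3, then $\tau$ is an $a$-source.
\end{fact}
\begin{proof}
We use induction on $a$, and may assume that $\tau$ is not $a$-dirty. If the request comes from step 3, then only $p_\tau$ has touched its counter in the current cell. So $\tau$ is an $a$-pick.

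Otherwise the request comes from a record of table $a-1$, with some cell $J$. Every element that wrote or hit this record is eligible for $J$, occurs in $W_{a-1}(J)$, and agrees with $p_\tau$ under $h_{a-1}$ and $\sigma_{a-1}$. So it equals $p_\tau$. Conversely, every occurrence of $p_\tau$ after the record was written has hit it. Thus the record was written, by a request of level $a-1$, exactly $2^{a-1}$ occurrences of $p_\tau$ before $\tau$. Apply the induction hypothesis to that request.
\end{proof}

We consider three types of bad events.
\begin{itemize}
\item[$\cA_I$:] For some $b\le a\le R$ there is an $a$-active $\tau\in(\tau_a,\tau_{a+1}]$ with $p_\tau\ne1$ and $h_a(p_\tau)=h_a(1)$.
\item[$\cB_I$:] Some clash is not foreign, or one of $o_1,\dots,o_{2x}$ is $a$-dirty for some $a$, or $1$ is eligible for a $2x$-rich cell other than $I$.
\item[$\cH_I$:] $\tau_{a+1}\notin W_a(I)$ for some $b\le a<R$. This event is deterministic.
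\end{itemize}

\begin{proof}[Proof of Theorem \ref{pick}]
Let $V_I$ be the event that $E_I$ occurs and none of $\cA_I,\cB_I,\cH_I$ does. Assume $V_I$. The only source among $o_1,\dots,o_{2x}$ is the $b$-pick $\tau_b$. By Fact \ref{trace}, among these positions only $\tau_a$ can issue a request of level $a$, and step 3 issues no request of level above $b$.

The element $1$ has no counter clash on $I$, so the request $(b,I)$ is issued and served at $\tau_b$. Suppose that $(a,I)$ is served at $\tau_a$, where $a<R$. Up to $\tau_{a+1}$, the new record does not expire, since $\cH_I$ fails. It is not overwritten by $1$, by the previous paragraph. It is not overwritten by another element, by Fact \ref{trace} and since $\cA_I$ fails. It is hit by every occurrence of $1$ and by nothing else, since $1$ has no $a$-clash on $I$. Hence $(a+1,I)$ is issued and served at $\tau_{a+1}$. By induction, $1$ is held at $\tau_R$. Since $\cA_I$ fails, it is held to the end.

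The events $V_I$, $I\in Q$, are disjoint by the last clause of $\cB_I$. Fact \ref{cells} and Lemmas \ref{typeA}, \ref{typeB} and \ref{typeH} below give
\begin{align*}
\sum_{I\in Q}P(V_I)&\ge\sum_{I\in Q}\rho2^{b(I)}\Big(\frac12-P(\cA_I\mid E_I)-\one_{\cH_I}\Big)\\
&\ge\rho\Big(\frac{x}{256}-\frac{O(x)}{K}\Big),
\end{align*}
where the implied constant does not depend on $K$. For large $K$ this is at least $\rho x/512=2^{-13}$.
\end{proof}

\begin{fact}\label{cells}
\begin{enumerate}
\item The total weight of the $2x$-rich cells is at most $4x$.
\item The total weight of $Q$ is between $x/128$ and $x$.
\item For every $a\le R$ and every real $y$, the cells $I\in Q$ with $b(I)\le a$ and $y\in(\tau_{b(I)}(I),\tau_{a+1}(I)]$ have total weight at most $2^{a+1}$.
\end{enumerate}
\end{fact}
\begin{proof}
The $y$-rich cells with no $y$-rich proper descendant are disjoint, so they weigh at most $y$. Every other $y$-rich cell is an ancestor of one of them. Adding all ancestors at most doubles the weight. This gives part 1 and the upper bound in part 2.

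Assign each of $o_1,\dots,o_x$ to the $x$-rich cell of greatest order that contains it. Such a cell exists, since its row is $x$-rich. A cell of order $b<R$ receives fewer than $2^{b+1}$ positions from each of its $32$ children. A cell of order $R$ receives at most $2^R$. So the $x$-rich cells weigh at least $x/64$, and $Q$ weighs at least $x/128$.

For $a=R$, part 3 follows from part 2. Let $a<R$ and let $j$ be the least index with $o_j\ge y$. For each cell in question, (\ref{times}) gives $\nu<j\le\nu-2^b+2^{a+1}$. So the first $2^b$ occurrences of $1$ in the cell have indices strictly between $j-2^{a+1}$ and $j$. The cells are disjoint, and part 3 follows.
\end{proof}

\subsection{Events of type $\cA$}

\begin{fact}\label{dirty}
For every position $\tau$ we have $P(\tau\text{ is $a$-dirty}\mid E_I)\le2\rho4^{-a}/K$.
\end{fact}
\begin{proof}
The two eligibility events of a foreign clash and the event $E_I$ are mutually independent. The cell of order $a$ containing $\tau$ has at most $w32^{-a}$ other positions. Since $\rho w\le B$ and $B_a\ge KB2^{-a/2}$, counter clashes contribute at most
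$$
w32^{-a}(\rho2^a)^2/B_a\le\rho4^{-a}/K.
$$
Let $c=a-1\ge0$. At most $2K4^c32^c$ cells $J$ of order at most $c$ have $\tau\in W_c(J)$. Each $W_c(J)$ has at most $K4^cw$ other positions. So $c$-clashes contribute at most
$$
\frac{2K4^c32^c\cdot K4^cw\cdot(\rho2^c)^2}{B_c\Sigma_c}\le\frac{2K\rho2^{12c}}{\Sigma_c}=\frac{\rho4^{-a}}{K}.
$$
\end{proof}

\begin{lemma}\label{typeA}
$\sum_{I\in Q}2^{b(I)}P(\cA_I\mid E_I)\le\frac{2x}{K}\sum_{a\ge0}(a+1)2^{-\gamma a}$.
\end{lemma}
\begin{proof}
Let $\chi_c(\tau)$ indicate that $\tau$ is the $2^c$-th occurrence of $p_\tau$ in its cell of order $c$. Put
$$
\omega_c(\tau)=\rho2^c\chi_c(\tau)+\rho4^{-c}.
$$
If $p_\tau\ne1$, then by Fact \ref{dirty} this bounds the probability, given $E_I$, that $\tau$ is a $c$-source. Let $\mu_a(\tau)$ be the sum over $c\le a$ of the value of $\omega_c$ at the occurrence of $p_\tau$ that comes $2^a-2^c$ occurrences before $\tau$. Occurrences that do not exist contribute zero. For $p_\tau\neq1$, the number $\mu_a(\tau)$ bounds the probability, given $E_I$, that $\tau$ is $a$-active. It does not depend on $I$.

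The sum of $\omega_c$ over all occurrences of an element $i$ is at most $2\rho f_i$. If $f_i\le2^{a-1}$, then $\mu_a=\rho4^{-a}$ at every occurrence of $i$. Also,
$$
\sum_{i:\,f_i>2^{a-1}}f_i\le F_q2^{-(a-1)(q-1)}\le4N2^{-(1+2\gamma)a}.
$$
Therefore
\begin{equation}\label{mass}
\sum_\tau\mu_a(\tau)\le9(a+1)\rho N2^{-(1+2\gamma)a}.
\end{equation}
Whether $\tau$ is $a$-active does not depend on $h_a$. Hence
$$
P(\cA_I\mid E_I)\le\sum_{a=b(I)}^R\frac1{B_a}\sum_{\tau\in(\tau_a(I),\tau_{a+1}(I)]}\mu_a(\tau).
$$
Multiply by $2^{b(I)}$ and sum over $I$. By part 3 of Fact \ref{cells}, each $\mu_a(\tau)$ gets a coefficient of at most $2^{a+1}/B_a$. Now use (\ref{mass}), $B_a\ge KB2^{-\gamma a}$ and $\rho N/B=x/16$.
\end{proof}

\subsection{Events of type $\cB$}

\begin{lemma}\label{typeB}
$P(\cB_I\mid E_I)\le1/2$ for every $I\in Q$.
\end{lemma}
\begin{proof}
Given $E_I$, the element $1$ has a clash on $I$ with probability at most
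$$
\frac{w32^{-b}\rho2^b}{B_b}+\sum_{a=b}^{R-1}\frac{K4^aw\rho2^b}{B_a\Sigma_a}\le\frac2K.
$$
By Fact \ref{dirty}, the second clause of $\cB_I$ has probability at most $2x\sum_a2\rho4^{-a}/K\le1/K$. By part 1 of Fact \ref{cells}, the third has probability at most $4x\rho=1/4$.
\end{proof}

\subsection{Events of type $\cH$}

\begin{lemma}\label{typeH}
The cells $I\in Q$ for which $\cH_I$ holds have total weight at most $8x/K$.
\end{lemma}
\begin{proof}
Fix $a<R$ and integrate part 3 of Fact \ref{cells} over $y\in(0,N]$:
$$
\sum_{I\in Q:\,b(I)\le a}2^{b(I)}\big(\tau_{a+1}(I)-\tau_{b(I)}(I)\big)\le2^{a+1}N.
$$
If $\tau_{a+1}\notin W_a(I)$ then $\tau_{a+1}-\tau_b>(K4^a-1)w\ge K4^aw/2$. So these cells weigh at most $4x2^{-a}/K$. Sum over $a$.
\end{proof}

\section{The Streaming Algorithm}\label{sec:alg}

We first turn Theorem \ref{pick} into a bound on the mean square error.

\begin{lemma}\label{square}
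Let $u$ be a power of two and $x\ge2\ell^{1/\gamma}$. There is a one-sided algorithm with $O(N/x^2+\ell^4)$ bits such that $E(\Delta_i^2)=O(x^2u^2)$ for every $(N,u)$-bounded stream and every $i$.
\end{lemma}
\begin{proof}
Round $x$ down to a power of two and rescale the stream by $1/u$. A sum $X$ of independent indicators with mean $\mu$ has $E(X^3)\le\mu+3\mu^2+\mu^3$. As $q\le3$, this gives $E(X^q)\le5\mu$ for $\mu\le1$ and $E(X^q)\le5\mu^q$ for $\mu\ge1$. So the $q$-th moment of the rescaled stream has mean at most $10N$, and is at most $40N$ with probability at least $3/4$.

Run Algorithm \ref{alg:pick} on the rescaled stream, with $\max\{40N,x^2\}$ in place of $N$. By Theorem \ref{pick} and Fact \ref{rescale} with $y=4xu$, we have $\Delta_i\le4xu$ with probability at least $2^{-14}$. (If $f_i\le4xu$ this is trivial.)

For each $b\ge0$ with $2^bx\le N$, run $O(b+1)$ independent copies of this whole procedure with $2^bx$ in place of $x$. Then $P(\Delta_i>2^{b+2}xu)\le8^{-b}$. For larger $b$ this event is impossible, because $f_i\le Nu$. Summing over $b$ gives the bound on $E(\Delta_i^2)$. The memory is $\sum_{b\le O(\ell)}O((b+1)(4^{-b}N/x^2+\ell^2))$.
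\end{proof}

From now on the size $n\le m$ of the universe is a power of two; padding changes $\Psi$ by a constant factor. We will also apply the next lemmas to smaller universes, with the same $m$ and $\ell$. Assume that the stream is not empty and put
$$
U=(F_k/n)^{1/k}.
$$
The algorithm does not know $U$. As in \cite{bo}, we try all guesses, and a guess is cheap while the stream is short relative to it.

\begin{lemma}\label{scale}
Let $x\ge\ell^{1+1/\gamma}$ and let $d$ be a positive integer. There are one-sided algorithms with the following guarantees on every stream.
\begin{enumerate}
\item The first uses $O(n/x^2+\ell^6)$ bits, and $E(\Delta_i^2)=O(x^2U^2)$ for all $i$.
\item The second uses $O(n/x+d\ell^6)$ bits. Except with probability $m^{O(1)}e^{-d}$, there are non-negative vectors $\Delta',\Delta''$ with $\Delta\le\Delta'+\Delta''$ and
$$
\|\Delta'\|_\infty=O(xU),\qquad\|\Delta''\|_k^k=O(dx^{k-1}U^k).
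$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=(k-q)/(k-1)$ and $J=\lceil(2/\theta)\log_2\ell\rceil$. A \emph{guess} is a power of two $u\in[1/n,2m]$. For $0\le j<J$, its phase $j$ consists of the positions in $(nu2^{-j-1},nu2^{-j}]$. Its phase $J$ consists of all earlier positions. On phase $j$ we run a fresh copy of the algorithm of Lemma \ref{square} (for part 1) or Theorem \ref{sieve} (for part 2), with parameters
$$
u,\qquad N_j=n2^{-\theta j},\qquad x_j=x2^{-\theta j/4}\ge2\ell^{1/\gamma}\ge2\ell^2.
$$
The estimate of a guess is the sum of the estimates of its phases. A guess is discarded when the length of the stream exceeds $nu$. We take the maximum over the surviving guesses.

Let $S=n/x^2$ in part 1 and $S=n/x$ in part 2. Apart from the additive terms, a guess that is in phase $j$ uses $O(S2^{-\theta j/2})$ bits, including its finished phases. At any time, at most one guess is in phase $j$ for each $j<J$. There are $O(\ell)$ guesses in phase $J$, and each uses $O(S/\ell)$ bits. The total is $O(S)$. The additive terms are incurred $O(\ell J)$ times, which gives the stated memory bounds.

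Consider the guess with $U\le u<2U$. It survives, since $F_1\le nU$. The substream in its phase $j$ has $F_1\le nu2^{-j}$ and $F_k\le nu^k$. By H\"older's inequality this substream has $F_q\le F_1^\theta F_k^{1-\theta}\le N_ju^q$, so it is $(N_j,u)$-bounded. The $x_j$ decrease geometrically, and part 1 follows from Minkowski's inequality. For part 2, put the errors of phase $j$ that are at most $x_ju$ into $\Delta'$ and the others into $\Delta''$. Then use (\ref{sievebound}) and the triangle inequality.
\end{proof}

Next we correct given estimates by sampling, as in \cite{rec}. Let $n'=\pi n\le n$ be a power of two. Identify $[n]$ with the field of $n$ elements and choose a random invertible affine map $\phi$. Call $V=\phi^{-1}([n'])$ a \emph{sample} of size $n'$. It is described by $O(\ell)$ bits. Through $\phi$, the restriction of $D$ to $V$ is a stream over $[n']$, with moment $F_k(V)=\sum_{i\in V}f_i^k$. Given an estimate $Z'$ of $F_k(V)$, define
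\begin{equation}\label{correct}
Z=\sum_{i=1}^n\tilde f_i^k+\frac1\pi\Big(Z'-\sum_{i\in V}\tilde f_i^k\Big).
\end{equation}
Such sums are evaluated term by term after the pass. Precision of $O(\ell)$ bits makes the rounding errors negligible.

\begin{fact}\label{sample}
Fix $0\le\tilde f\le f$ and let $r_i=f_i^k-\tilde f_i^k$. Write $r=r'+r''$ with $r',r''\ge0$. If $E(|Z'-F_k(V)|\mid V)\le\beta F_k(V)$, then
$$
E|Z-F_k|\le\beta F_k+\pi^{-1/2}\|r'\|_2+2\|r''\|_1.
$$
\end{fact}
\begin{proof}
We have
$$
Z-F_k=\frac{Z'-F_k(V)}\pi+\Big(\frac1\pi\sum_{i\in V}r_i-\sum_ir_i\Big).
$$
Each element is in $V$ with probability $\pi$, and each pair with probability at most $\pi^2$. So the first term contributes at most $\beta F_k$. In the second term, the part due to $r'$ has mean zero and variance at most $\|r'\|_2^2/\pi$. The part due to $r''$ has expected absolute value at most $2\|r''\|_1$.
\end{proof}

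Note that $r_i\le kf_i^{k-1}\Delta_i$. In the rest of the paper we use the notation
\begin{equation}\label{Tt}
T=\epsilon n^{1/k},\qquad t=(T^k/L)^{1/(k-1)}.
\end{equation}
Then $\Psi=\min\{nL/T^2,\ n/t\}$, and the first term is the minimum exactly when $L\le T$.

\begin{lemma}\label{base}
There is a constant $C_0$ such that, if $T\ge\ell^{C_0}$, then one pass and $O(n/T^2)$ bits suffice to compute $Z$ with $E|Z-F_k|=O(\epsilon F_k)$.
\end{lemma}
\begin{proof}
Let $\eta=(k-2)/(4k)$ and $J=\lceil\log_2(T^2\ell)\rceil$. For large $C_0$ we have $n/T^2\ge T^{k-2}\ge\ell^7$, and in particular $2^J\le n$. Let $D_0=D$, and let $D_{j+1}$ be the restriction of $D_j$ to an independent sample of half of its universe. Thus $D_j$ is a stream over $[n_j]$, where $n_j=n2^{-j}$.

We store all frequencies of $D_J$, in $O(n/T^2)$ bits. For $j<J$ we run the first algorithm of Lemma \ref{scale} on $D_j$, with
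$$
x_j=\epsilon2^{-\eta j}n_j^{1/k}=T2^{-(1/2-\eta)j}\ge T^{2\eta}/\sqrt\ell\ge\ell^{1+1/\gamma}.
$$
Since $n_j/x_j^2=4^{-\eta j}n/T^2$, the memory is $O(n/T^2+J\ell^6)=O(n/T^2)$.

Let $Z_J$ be the exact moment of $D_J$, and obtain $Z_j$ from $Z_{j+1}$ by (\ref{correct}) with $\pi=1/2$. Condition on $D_j$, and let $f,F_k,r$ refer to this stream. Then
$$
E\|r\|_2^2\le O(\epsilon^24^{-\eta j}F_k^{2/k})\sum_if_i^{2k-2}=O(\epsilon^24^{-\eta j}F_k^2),
$$
because $2k-2\ge k$. Apply Fact \ref{sample} with $r''=0$ and average over $\tilde f$. By downward induction, the expected relative error of $Z_j$ given $D_j$ is at most $\beta_j$, where $\beta_J=0$ and $\beta_j=\beta_{j+1}+O(\epsilon2^{-\eta j})$. Hence $\beta_0=O(\epsilon)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Approximating $F_k$ when $L>T$}\label{alg:main}
\begin{enumerate}
\item Compute $\tilde f$ by the second algorithm of Lemma \ref{scale}, with $x=t$ and $d=\lceil2L\rceil$.
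\item Let $n'$ be the least power of two with $n'\ge(t/\epsilon)^k$. Choose $\Theta(L)$ independent samples of size $n'$. During the same pass, run an independent copy of the algorithm of Lemma \ref{base} on each sample.
\item For each sample compute (\ref{correct}), always with the same $\tilde f$. Output the median.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
Under the assumptions of Theorem \ref{main}, there is a one-pass algorithm that $(\epsilon,\delta)$-approximates $F_k$ with $O(\Psi)$ bits.
\end{theorem}
\begin{proof}
It suffices to achieve relative error $O(\epsilon)$, since we may first divide $\epsilon$ by a constant. We have $T\ge\ell^{C/k}$ and $t\ge\ell^{C/(k-1)}$. So, by the choice of $C$, both exceed any fixed power of $\ell$ that we need. If $L\le T$, we output the median of $O(L)$ runs of Lemma \ref{base}. This takes $O(nL/T^2)$ bits, and it is correct by the Markov and Chernoff bounds.

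Let $L>T$ and use Algorithm \ref{alg:main}. Here $t<T$, so $n'\le n$. Since $\epsilon(n')^{1/k}\ge t$, Lemma \ref{base} applies to each sample and uses $O(t^{k-2}/\epsilon^k)$ bits. By (\ref{Tt}),
$$
Lt^{k-2}/\epsilon^k=n/t.
$$
In particular $L\ell^6\le n/t$. So both steps use $O(n/t)$ bits.

Step 1 fails with probability $m^{O(1)}e^{-2L}\le\delta/2$, since $L>T\ge\ell^2$. Fix an outcome in which it succeeds, and put $h=tU/\epsilon$ and $\pi=n'/n$. Then
$$
\|\Delta'\|_\infty=O(\epsilon h),\qquad\|\Delta''\|_k^k=O(Lt^{k-1}U^k)=O(\epsilon^kF_k),\qquad h^k\le\pi F_k.
$$
Let $r'_i=\min\{r_i,kf_i^{k-1}\Delta'_i\}$ if $f_i\le h$, and $r'_i=0$ otherwise. Let $r''=r-r'$. We have
$$
\|r'\|_2^2\le O(\epsilon^2h^2)\sum_{i:\,f_i\le h}f_i^{2k-2}\le O(\epsilon^2h^kF_k)=O(\pi\epsilon^2F_k^2).
$$
By H\"older's inequality,
$$
\|r''\|_1\le kF_k^{1-1/k}\|\Delta''\|_k+O(\epsilon h)\sum_{i:\,f_i>h}f_i^{k-1}=O(\epsilon F_k).
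$$
By Fact \ref{sample} and Markov's inequality, each value computed in step 3 is within $O(\epsilon F_k)$ of $F_k$ with probability at least $3/4$. Given $\tilde f$, these values are independent. So the median fails with probability at most $\delta/2$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Let $r,w,s$ be positive integers with $s\le w/2$. We use the universe $[w]\times[r]$ and read an $r\times w$ matrix $M$ row by row. Under the distribution $P_0$ the entries are independent, and each entry of column $c$ is uniform on $\{c\}\times[r]$.

Choose $z=(z_1,\dots,z_s)$, where $z_l=(c_l,v_l)$, uniformly subject to the columns $c_l$ being distinct. To sample from $P_z$, first sample from $P_0$. Then, independently for each row and each $l$, replace the entry in column $c_l$ by $z_l$ with probability $1/2$. Under both $P_0$ and $P_z$ the rows are independent, and we use the same symbols for the distribution of one row. We write $\KL$ for relative entropy, with natural logarithms.

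\begin{lemma}\label{row}
For every non-empty set $\cR$ of possible rows,
$$
E_z\ln\frac{P_0(\cR)}{P_z(\cR)}\le\frac{2s}w\Big(\ln\frac1{P_0(\cR)}+(s-1)\ln(r+1)\Big).
$$
\end{lemma}
\begin{proof}
Let $P^{(l)}$ be the distribution of a row in which only $z_1,\dots,z_l$ are planted. Fix $l<s$ and $z_1,\dots,z_l$, and let $\nu=P^{(l)}(\cdot\mid\cR)$. The density of $P^{(l)}$ with respect to $P_0$ lies between $2^{-l}$ and $((r+1)/2)^l$. So the density of $\nu$ is at most $(r+1)^l/P_0(\cR)$. Let $\nu_c$ be the marginal of $\nu$ in column $c$, and let $\kappa_c$ be its relative entropy with respect to the uniform distribution. Since $P_0$ is a product distribution,
\begin{equation}\label{columns}
\sum_c\kappa_c\le\KL(\nu\|P_0)\le\ln\frac1{P_0(\cR)}+(s-1)\ln(r+1).
\end{equation}
If $z_{l+1}=(c,v)$, then
$$
\frac{P^{(l+1)}(\cR)}{P^{(l)}(\cR)}=\frac{1+y}2,\qquad\text{where }y=r\,\nu_c(c,v).
$$
For all $y\ge0$,
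$$
-\ln\frac{1+y}2\le y\ln y+\frac32(1-y).
$$
Indeed, the right side minus the left side vanishes together with its derivative at $y=1$, and its second derivative is $1/y-1/(1+y)^2>0$. For fixed $c$, the average of $y$ over $v$ is $1$, and the average of $y\ln y$ is $\kappa_c$. The column $c$ is uniform on at least $w/2$ columns. Thus the expectation of $\ln(P^{(l)}(\cR)/P^{(l+1)}(\cR))$ over $z_{l+1}$ is at most $(2/w)\sum_c\kappa_c$. Use (\ref{columns}) and sum over $l$.
\end{proof}

\begin{theorem}\label{lower}
Let $k>2$, $m\ge3n$, $\epsilon\le1/2$, $\delta\le1/3$ and $L\le\epsilon^kn$. Every one-pass algorithm that $(\epsilon,\delta)$-approximates $F_k$ uses $\Omega(\Psi)$ bits, even if its random bits are free. For constant $\epsilon$, every $p$-pass algorithm uses $\Omega(\Psi/p)$ bits.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Taking the median of a constant number of runs, we may also assume that the error probability is at most $e^{-20L}$. Let $S$ be the memory of the resulting algorithm, and suppose first that it makes one pass. Recall $T$ and $t$ from (\ref{Tt}). Both are at least $1$. For an integer $1\le s\le T^k$ and a constant $K\ge160$, both chosen later, put
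$$
x=Ts^{-1/k},\qquad r=\lceil Kx\rceil,\qquad w=\lfloor n/r\rfloor,\qquad h=\lceil(n/s)^{1/k}\rceil.
$$
We will check that $s\le w/2$ when we choose $s$. Note that $\epsilon h\ge x\ge1$.

Let $G$ be the $k$-th moment of $M$. Let $G'$ be the moment of $M$ followed by $h$ copies of each $z_l$. This stream has length $rw+sh\le3n$. Let $\hat G,\hat G'$ be the answers of the algorithm on the two streams, with the same random bits. With $f$ denoting frequencies in $M$, put
$$
\Gamma=G'-G-sh^k=\sum_l\big((f_{z_l}+h)^k-f_{z_l}^k-h^k\big).
$$
Then
\begin{equation}\label{gap}
h^{k-1}\sum_lf_{z_l}\le\Gamma\le kh^{k-1}\sum_lf_{z_l}(f_{z_l}+1)^{k-1}.
\end{equation}

We compare two experiments. In both, $z$ is random. In the first, $M\sim P_0$ independently of $z$. In the second, $M\sim P_z$.

In the first experiment every frequency is binomial with mean $1$, so it has bounded moments. Hence $E(\Gamma)=O(sh^{k-1})=O(n/h)=O(\epsilon n)$ and $E(G')=O(n)$. So there is a constant $K_1\ge1$, independent of $K$, such that $G'\le K_1n$ and $\Gamma\le K_1\epsilon n$ with probability at least $0.9$. Consequently the event
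$$
\cE=\{\hat G'\le2K_1n\ \text{ and }\ \hat G'-\hat G-sh^k\le3K_1\epsilon n\}
$$
has probability at least $1/2$ in the first experiment.

If $\cE$ occurs and both answers are correct, then $G\le G'\le4K_1n$ and $\Gamma\le11K_1\epsilon n$. Take $K\ge44K_1$. Then (\ref{gap}) gives
$$
\sum_lf_{z_l}\le11K_1\epsilon n/h^{k-1}\le11K_1sx\le rs/4.
$$
In the second experiment the left side is at least the number of heads in $rs$ fair coin tosses. By Hoeffding's inequality, $\cE$ has probability at most $2e^{-20L}+e^{-rs/8}\le3e^{-\Lambda}$ there, where $\Lambda=\min\{20L,rs/8\}\ge20$.

Let $\Pi$ consist of the random bits, the vector $z$, and the memory states at the ends of the rows. Let $\Pi_1,\Pi_2$ be its distributions in the two experiments. The event $\cE$ is determined by $\Pi$. By the data processing inequality,
\begin{equation}\label{kllower}
\KL(\Pi_1\|\Pi_2)\ge\frac{\Lambda-\ln3}2-\ln2\ge\frac{\min\{L,rs\}}{32}.
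\end{equation}

For an upper bound, fix the random bits. The sequence of states partitions the matrices into at most $2^{rS}$ product sets $\cR=\cR_1\times\dots\times\cR_r$, where $\cR_j$ constrains row $j$. The partition does not depend on $z$. By Lemma \ref{row}, and since the entropy of the partition is at most $rS$,
$$
\sum_\cR P_0(\cR)\sum_{j=1}^rE_z\ln\frac{P_0(\cR_j)}{P_z(\cR_j)}\le\frac{2rs}w\big(S+(s-1)\ln(r+1)\big).
$$
The average of the left side over the random bits is $\KL(\Pi_1\|\Pi_2)$. With (\ref{kllower}) we obtain
\begin{equation}\label{tradeoff}
S+(s-1)\ln(r+1)\ge\frac w{64}\min\Big\{1,\frac L{rs}\Big\}.
\end{equation}

Let $K_2$ be a constant that is large compared with $K$, and choose $s=\max\{1,\lfloor(T/(K_2t))^k\rfloor\}$. There are two cases.
\begin{enumerate}
\item Suppose that $s=1$. Then $r=\Theta(T)$, and $w\ge2$ because $n$ is large. Also $T\le2K_2t$, so $L=T(T/t)^{k-1}=O(r)$. Now (\ref{tradeoff}) gives $S=\Omega(wL/r)=\Omega(nL/T^2)$.
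\item Suppose that $s\ge2$. Then $K_2t\le x\le2K_2t$, and $rs\le2KT^k/x^{k-1}\le2KL$. Since $s\le n/x^k$ and $w\ge n/(4Kx)$,
$$
\frac{s\ln(r+1)}w\le4Kx^{1-k}\ln(3Kx)\le\frac1{256K},
$$
where the last step uses $x\ge K_2$. In particular $s\le w/2$. Now (\ref{tradeoff}) gives $S\ge w/(256K)=\Omega(n/t)$.
\end{enumerate}
In both cases $S=\Omega(\Psi)$.

For $p$ passes and constant $\epsilon$ we may take $\epsilon=1/2$. Run the algorithm on $M$ alone and let $\cE=\{\hat G\le2K_1n\}$. This event has probability at least $1/2$ in the first experiment. If $\sum_lf_{z_l}>rs/4$, then by convexity $G\ge s(r/4)^k\ge(K/8)^kn>4K_1n$, and a correct answer violates $\cE$. So (\ref{kllower}) holds again, where $\Pi$ now includes the states from all passes. These states partition the matrices into at most $2^{prS}$ product sets. Hence (\ref{tradeoff}) holds with $pS$ in place of $S$, and we conclude as before.
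\end{proof}

Theorems \ref{upper} and \ref{lower} together prove Theorem \ref{main}.

\end{document}
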